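# Reward-agnostic Fine-tuning Revisited: A Short Proof of the Statistical Benefits of Hybrid Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhan, Lee, Chi and Chen (2023) proposed a three-stage algorithm for tabular hybrid reinforcement learning (RL) and bounded its sample complexity through single-policy partial concentrability. This paper gives a short, self-contained proof of their guarantee for the same algorithm, saving one logarithmic factor. A single self-bounding identity for Bellman residuals replaces the decoupling argument, the pessimism lemma and the variance bootstrap of the original analysis. The printed theorem needs one correction: its burn-in cost must grow when the online share of the data and the uncovered fraction are both small. We show by example that the theorem is false without this correction.

**Keywords:** hybrid RL, policy fine-tuning, reward-agnostic exploration, sample complexity

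## 1 Introduction

In hybrid RL, a learner holds an offline dataset and may also collect new episodes. Li et al. (2023) showed that this combination can be more sample-efficient than either source alone, even when the offline data miss part of what an optimal policy visits. Their analysis rests on two earlier theories.

- *Reward-agnostic exploration.* They import an occupancy estimation lemma and a design guarantee from Li et al. (2024b). For poorly covering datasets they also invoke the main theorem of that paper.
- *Offline RL.* They import a pessimism lemma and a variance comparison from Li et al. (2024a), where the steps of a trajectory are first decoupled by subsampling.

They then carry out the error analysis twice, once crudely to control the variance of the estimated value function, and once sharply. This raises a question:

> *Can the guarantee be derived directly from elementary concentration, in a single pass?*

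### 1.1 Main contributions

We show that it can. The only results we import are Bernstein's inequality and Hoeffding's comparison of sampling with and without replacement.

- **One identity for the policy learning stage.** The exploration data cover every policy, including the one that is returned. The value estimates therefore need not be pessimistic, and no decoupling is needed. One identity bounds the suboptimality and the estimation errors together, and the only variance that remains is that of the optimal value function.
- **One recursion and one floor for exploration.** Occupancy estimation reduces to a scalar recursion. Raising all counts to a common floor then absorbs the thresholds in the algorithm, and one Cauchy–Schwarz inequality handles every level of coverage.
- **A sharper and corrected statement.** Our bound implies the error bound derived in the original proof, with one logarithm fewer and no remainder involving the offline sample size. We also identify a factor missing from the printed burn-in condition and prove that it is needed.

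### 1.2 Notation

We write $[m]=\{1,\dots,m\}$, $a\vee b=\max\{a,b\}$ and $a_\pm=(\pm a)\vee0$. For a measure $p$ and a function $f$ on states, $pf=\sum_s p(s)f(s)$, and $\mathsf{Var}_p(f)$ is the variance of $f$ when $p$ is a distribution. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

## 2 Preliminaries and problem settings

**Episodic MDPs.** Consider a Markov decision process (MDP) with $S$ states, $A\ge2$ actions, horizon $H$ and initial distribution $\rho$. Let $\mathcal X$ be the set of triples $x=(h,s,a)$, let $\mathcal X_h$ be its $h$-th layer, and put $D=|\mathcal X|=HSA$. Each triple has a reward $r(x)\in[0,1]$ and a next-state distribution $P_x$. For functions on $\mathcal X$, write $\langle f,g\rangle=\sum_xf(x)g(x)$ and $f(\mathcal Y)=\sum_{x\in\mathcal Y}f(x)$.

Let $\Pi$ be the set of deterministic Markov policies. A *mixture* $\mu$ is a distribution on $\Pi$, sampled afresh in each episode, and $d^\mu(x)$ is its probability of visiting $x$. Value functions are denoted by $V_h^\pi$, with $V^\pi_{H+1}=0$. Fix an optimal policy $\pi^\star\in\Pi$, with value function $V^\star$ and occupancy $d^\star$.

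**Sampling mechanism.** The learner receives $K^{\mathsf{off}}$ independent trajectories from an unknown mixture $\mu^{\mathsf{off}}$ with occupancy $d^{\mathsf{off}}$. It then runs $K^{\mathsf{on}}$ episodes, after which $r$ is revealed. Put $K=K^{\mathsf{off}}+K^{\mathsf{on}}$. All batch sizes below are assumed to be integers.

**Definition 1** (Single-policy partial concentrability; Li et al., 2023). For $\sigma\in[0,1]$, let $C^\star(\sigma)$ be the least $C\ge0$ for which some $\mathcal G\subseteq\mathcal X$ satisfies

$$d^\star\le C\,d^{\mathsf{off}}\ \text{ on }\mathcal G\qquad\text{and}\qquad d^\star(\mathcal G^{\mathrm c})\le H\sigma. \tag{1}$$

If there is no such $C$, set $C^\star(\sigma)=\infty$.

## 3 Algorithm

This section restates Algorithm 1 of Li et al. (2023) in compact notation. Given $\delta\in(0,1)$, put $L=\log(K/\delta)$, $\iota=\log(D/\delta)$ and

$$N=\frac{K^{\mathsf{on}}}{3H},\qquad \nu=\frac1{HK^{\mathsf{on}}},\qquad \xi=c_\xi D^3\iota,\qquad \tau=2c_{\mathsf{off}}\Big(\frac{\iota}{K^{\mathsf{off}}}+\frac{D^4\iota}{N}+\frac{SA}{K^{\mathsf{on}}}\Big). \tag{2}$$

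As in that paper, $c_\xi$, $c_{\mathsf{off}}$ and the penalty constant $c_{\mathsf b}$ are sufficiently large universal constants. Any fixed $c_\xi\ge700$, $c_{\mathsf{off}}\ge48c_\xi$ and $c_{\mathsf b}\ge4$ will do.

### 3.1 The three stages

**Stage 1: estimating occupancies.** Let $\widehat\rho$ be the empirical distribution of $N$ initial states. Let $\widehat d^{\mu}$ denote the occupancy of $\mu$ under $\widehat\rho$ and a substochastic kernel $\widetilde P$, and put

$$q^\mu=\nu+\widehat d^\mu.$$

The kernel is built layer by layer, which is possible because $\widehat d^\mu$ on $\mathcal X_h$ involves only earlier layers. For $h=1,\dots,H-1$, run the mixture $\mu_h=\mathsf{Design}(\mathcal X_h)$ for $N$ episodes, and let $M(x)$ count their visits to $x\in\mathcal X_h$. If $M(x)>\xi$, then $\widetilde P_x$ is the empirical next-state distribution. Otherwise $\widetilde P_x=0$.

Let $\bar d$ be the empirical occupancy of the first half of the offline data, and put $\widehat d^{\mathsf{off}}=\bar d\cdot\mathbf 1\{\bar d\ge\tau\}$.

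**Stage 2: collecting online data.** Run $\mu^{\mathsf{ex}}=\mathsf{Design}(\mathcal X)$ and the output $\mu^{\mathsf{im}}$ of $\mathsf{Imitate}$ for $K^{\mathsf{on}}/3$ episodes each. We abbreviate $d^{\mu^{\mathsf{ex}}}$ to $d^{\mathsf{ex}}$, and similarly write $d^{\mathsf{im}}$, $q^{\mathsf{ex}}$ and $q^{\mathsf{im}}$.

**Stage 3: learning a policy.** Take these two datasets and the second half of the offline data. Divide each evenly between a main part and an auxiliary part, as in Step 3.2 of the original analysis. If the auxiliary part visits $(h,s)$ a total of $j$ times, retain

$$\Big\lfloor\big(j-10\sqrt{j\log(HS/\delta)}\big)_+\Big\rfloor$$

uniformly chosen transitions out of $(h,s)$ from the main part, or all of them if there are fewer.

Let $n(x)$ be the number of retained transitions out of $x$, and let $\widehat P_x$ be their empirical distribution. Starting from $\widehat V_{H+1}=0$, compute

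$$\widehat Q(x)=\big(r(x)+\widehat P_x\widehat V_{h+1}-b(x)\big)_+,\qquad b(x)=\sqrt{\frac{c_{\mathsf b}L\,\mathsf{Var}_{\widehat P_x}(\widehat V_{h+1})}{n(x)}}+\frac{c_{\mathsf b}HL}{n(x)}, \tag{3}$$

and $\widehat V_h(s)=\max_a\widehat Q(h,s,a)$, with $\widehat Q(x)=0$ if $n(x)=0$. Return a greedy policy $\widehat\pi$. Note that $0\le\widehat V_h\le H-h+1$, so the original cap of $b$ at $H$ has no effect on $\widehat Q$.

### 3.2 The two subroutines

**$\mathsf{Design}(\mathcal Y)$.** Let $m=|\mathcal Y|$ and start with $\mu$ equal to any policy in $\Pi$. Compute

$$\gamma=\max_{\pi\in\Pi}\sum_{x\in\mathcal Y}\frac{q^\pi(x)}{q^\mu(x)}.$$

If $\gamma\le2m$, return $\mu$. Otherwise replace $\mu$ by $(1-\alpha)\mu+\alpha\pi$, where $\pi$ is a maximizer and $\alpha=(\gamma/m-1)/(\gamma-1)$, and repeat. The iteration index is capped at $\lfloor50m\log(KH)\rfloor$.

**$\mathsf{Imitate}$.** Take $T\ge2\nu^{-2}\log A$ and $\eta=\nu\sqrt{\log A/(2T)}$. In round $t\in[T]$, define

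$$p^t(x)\propto\exp\Big(\eta\sum_{j<t}\frac{\widehat d^{\mathsf{off}}(x)}{q^{\mu^j}(x)}\Big),\qquad J_t(\mu)=\Big\langle p^t,\frac{\widehat d^{\mathsf{off}}}{q^\mu}\Big\rangle,$$

where $p^t$ is normalized over actions at each $(h,s)$. Start with $\mu$ equal to any policy in $\Pi$. While $J_t(\mu)>108HS$, replace $\mu$ by $(1-\alpha)\mu+\alpha\pi$. Here $\alpha=S\nu^3$, and $\pi\in\Pi$ minimizes the derivative of $J_t$ in the direction $\pi-\mu$. Call the result $\mu^t$. The output is $\mu^{\mathsf{im}}=T^{-1}\sum_t\mu^t$.

## 4 Main results

**Theorem 1.** *Suppose that $K^{\mathsf{off}}\ge HSAL$ and $K^{\mathsf{on}}\ge H^6S^5A^5L$. With probability at least $1-\delta$, the algorithm terminates and, for all $\sigma\in[0,1]$,*

$$V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\lesssim\sqrt{\frac{H^3SC^\star(\sigma)L}{K}}+\sqrt{\frac{H^3SA\min\{H\sigma,1\}L}{K^{\mathsf{on}}}}+\frac{H^7S^4A^4L}{K^{\mathsf{on}}}. \tag{4}$$

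*In particular, there is a universal constant $c_1$ such that, on this event, $V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le\varepsilon$ whenever*

$$K^{\mathsf{on}}+K^{\mathsf{off}}\ge c_1\frac{H^3SC^\star(\sigma)}{\varepsilon^2}L\qquad\text{and}\qquad K^{\mathsf{on}}\ge c_1\frac{H^3SA\min\{H\sigma,1\}}{\varepsilon^2}L, \tag{5}$$

*provided that the following burn-in condition, which does not involve $\varepsilon$, holds:*

$$K^{\mathsf{on}}\ge H^{14}S^8A^8L^2\cdot\min\Big\{\frac1\sigma,\frac K{K^{\mathsf{on}}}\Big\}. \tag{6}$$

**Comparison with Li et al. (2023).** The conditions (5) are those of their Theorem 1, with $L$ in place of $L^2$ in the first one. Their proof arrives at a seven-term error bound in its Step 3.4. Each term of (4) is at most a constant multiple of one of those terms, the last being matched by their $H^6S^4A^4L/N$. Our remainder and burn-in cost do not involve $C^\star(\sigma)$.

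**The correction to the burn-in cost.** The printed theorem asks only that $K^{\mathsf{on}}$ and $K^{\mathsf{off}}$ exceed a polynomial in $(H,S,A,C^\star(\sigma),L)$. Condition (6) has this form as soon as either $1/\sigma$ or $K^{\mathsf{off}}/K^{\mathsf{on}}$ is polynomially bounded, which includes the balanced case highlighted in that paper.

We do not prove the printed statement without the last factor in (6), because it is false. The original proof also ends with a remainder of order $1/K^{\mathsf{on}}$, and its hypotheses do not force that remainder below $\varepsilon$.

**Proposition 1.** *Suppose that ties are broken using only the values being compared and independent randomness. Fix $c_1>0$, $\beta\in[0,1)$ and any polynomial. There is an instance with $\delta=1/2$ in which (5) holds even with $L^2$ in place of $L$, and*

$$\min\{K^{\mathsf{on}},K^{\mathsf{off}}\}\ge\mathsf{poly}\big(H,S,A,C^\star(\sigma),L\big)\cdot\min\{1/\sigma,K/K^{\mathsf{on}}\}^{\beta},$$

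*but the algorithm returns an $\varepsilon$-optimal policy with probability less than $0.01$.*

The case $\beta=0$ contradicts the printed statement. The general case shows that the exponent of the last factor in (6) cannot be lowered. The proof is in Appendix B and is not used for Theorem 1.

## 5 Related works

**Hybrid RL.** Xie et al. (2021) studied policy fine-tuning with a known reference policy. The analysis of Li et al. (2023) is the closest work, and the only earlier proof of this guarantee that we know. From it we keep the division into covered, rarely observed and uncovered triples, the final use of Cauchy–Schwarz, and the choice of $\mu^{\mathsf{off}}$ as a comparator for imitation. Later work treats other algorithms and coverage notions (Tan et al., 2024; Huang et al., 2025; Wu et al., 2026).

**Reward-agnostic exploration.** Stage 1 and $\mathsf{Design}$ are due to Li et al. (2024b), and our Lemma 2 is a version of their occupancy lemma. Its proof uses the idea of $(1\pm1/H)$-accurate transitions found in Qiao et al. (2022). Ridel and Cohen (2026) obtain smaller lower-order terms with a different online algorithm, which also regularizes counts by a polynomial offset. Appendix A uses the classical potential arguments for optimal design (Fedorov, 1972; Khachiyan, 1996) and exponential weights (Freund and Schapire, 1997).

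**Variance-aware analysis.** Stage 3 is due to Li et al. (2024a). Centering the noise at $V^\star$, absorbing the difference at rate $1/H$, and using the law of total variance are familiar from Azar et al. (2017). The leading term of (18) below has the form of the intrinsic bound of Yin and Wang (2021). What we add is the identity (17), which allows this absorption with neither optimism nor pessimism.

## 6 Analysis of Theorem 1

The proof has three steps:

- Compare the estimated occupancies with the true ones.
- Show that the retained data cover the offline distribution and every policy.
- Convert this coverage into a bound on the suboptimality.

**The concentration event.** Put $\ell=\log(18DS/\delta)$. The hypotheses give $\iota\le\ell\le\min\{7\iota,L\}$, and hence $\xi\ge100D^2\ell$. Bernstein's inequality (Boucheron et al., 2013, Section 2.8) states that a sum $Z$ of independent $[0,B]$-valued variables satisfies

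$$|Z-\mathbb EZ|\le\sqrt{2\ell\,\mathsf{Var}(Z)}+B\ell \tag{7}$$

with probability at least $1-2e^{-\ell}$. For a sum of indicators we have $\mathsf{Var}(Z)\le\mathbb EZ$, so the AM–GM inequality gives

$$|Z-\mathbb EZ|\le\theta\,\mathbb EZ+2\ell/\theta\qquad\text{for all }\theta\in(0,1]. \tag{8}$$

A hypergeometric count satisfies (8) with the same probability. Indeed, its moment generating function is dominated by that of the corresponding binomial count (Hoeffding, 1963, Theorem 4).

We apply these bounds to the following sums.

1. The counts behind $\widehat\rho$, $\bar d$ and $M$, and the visit counts of Stage 3 (of $x$ in the main part and of $(h,s)$ in both parts). Here we condition on the mixtures being executed.
2. Each $n(x)$, which is hypergeometric given the main and auxiliary parts.
3. The next-state counts behind $\widetilde P_x$ and $\widehat P_x$, and the sum $n(x)\widehat P_xV^\star_{h+1}$. Here we condition on the relevant trajectories up to the action at step $h$. In Stage 3 we also condition on the auxiliary part and on the selection made at step $h$. That selection ignores the next states, which therefore remain independent with distribution $P_x$.

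There are at most $9DS$ sums, so all the bounds hold with probability at least $1-\delta$. The rest of the proof is deterministic on this event.

Let $\widehat p$ be any of the empirical initial-state or next-state distributions above, built from $j$ samples of $p$. Summing (8) over states gives, for every function $f$, even a data-dependent one,

$$|(\widehat p-p)f|\le\theta\,p|f|+\frac{2S\ell}{\theta j}\|f\|_\infty\qquad\text{for all }\theta\in(0,1]. \tag{9}$$

### 6.1 Step 1: comparing estimated and true occupancies

The following deterministic fact is proved in Appendix A.

**Lemma 1.** *The output $\mu$ of $\mathsf{Design}(\mathcal Y)$ satisfies $\sum_{x\in\mathcal Y}q^\pi(x)/q^\mu(x)\le2|\mathcal Y|$ for all $\pi\in\Pi$.*

**Lemma 2.** *For every mixture $\mu$ and every $\phi:\mathcal X\to[0,1]$ supported on one layer,*

$$\langle\widehat d^\mu,\phi\rangle\le2\langle d^\mu,\phi\rangle+\frac\xi N\qquad\text{and}\qquad\langle d^\mu,\phi\rangle\le2\langle\widehat d^\mu,\phi\rangle+\frac{24D\xi}N. \tag{10}$$

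*Proof.* We use induction on the layer $k$ supporting $\phi$. By linearity, we may take $\mu=\pi\in\Pi$. For $h<k$ and $x\in\mathcal X_h$, the induction hypothesis and (8) with $\theta=1/2$ give

$$Nq^{\mu_h}(x)\le1+2Nd^{\mu_h}(x)+\xi\le1+4M(x)+16\ell+\xi\le6\,(M(x)\vee\xi).$$

By Lemma 1,

$$w_h:=\sum_{x\in\mathcal X_h}\frac{\widehat d^\pi(x)}{M(x)\vee\xi}\le\frac{12SA}N.$$

With $w_0=1/N$, we thus have $\sum_{h=0}^{k-1}w_h\le12D/N$.

Now interpolate between the two models. Let $f_h(s)=\mathbb E_\pi[\phi(k,s_k,a_k)\mid s_h=s]\in[0,1]$, computed in the true MDP. Put $y_0=\rho f_1$ and $y_h=\sum_{s,a}\widehat d^\pi(h,s,a)f_h(s)$. Then $y_0=\langle d^\pi,\phi\rangle$, $y_1=\widehat\rho f_1$ and $y_k=\langle\widehat d^\pi,\phi\rangle$. For $1\le h<k$,

$$y_h=\sum_{x\in\mathcal X_h}\widehat d^\pi(x)P_xf_{h+1},\qquad y_{h+1}=\sum_{x\in\mathcal X_h}\widehat d^\pi(x)\widetilde P_xf_{h+1}.$$

Apply (9) with $\theta=1/(2H)$ to $\widehat\rho$ and to the rows with $M(x)>\xi$. In the other rows, $\widetilde P_x=0$ and $P_xf_{h+1}\le1=\xi/(M(x)\vee\xi)$. Since $4HS\ell\le\xi$, we obtain for $0\le h<k$

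$$(1-\theta)y_h-\xi w_h\le y_{h+1}\le(1+\theta)y_h+4HS\ell\,w_h.$$

As $(1-\theta)^H\ge1/2$ and $(1+\theta)^H\le2$, iteration gives

$$\frac{y_0}2-\frac{12D\xi}N\le y_k\le2y_0+\frac{96HSD\ell}N\le2y_0+\frac\xi N.\qquad\square$$

For the offline estimate, (8) gives $|\bar d-d^{\mathsf{off}}|\le d^{\mathsf{off}}/2+\tau/4$. Considering the cases $\bar d\ge\tau$ and $\bar d<\tau$, we get

$$\tfrac12\widehat d^{\mathsf{off}}\le d^{\mathsf{off}}\le3\,(\widehat d^{\mathsf{off}}\vee\tau). \tag{11}$$

### 6.2 Step 2: establishing the coverage of the retained data

By (10) and (11),

$$\widehat d^{\mathsf{off}}\le4\widehat d^{\mu^{\mathsf{off}}}+48D\xi/N\le4q^{\mu^{\mathsf{off}}}+\tau/2.$$

Every nonzero entry of $\widehat d^{\mathsf{off}}$ is at least $\tau$, so $\widehat d^{\mathsf{off}}\le8q^{\mu^{\mathsf{off}}}$. This is the hypothesis of the second deterministic fact proved in Appendix A.

**Lemma 3.** *If $\widehat d^{\mathsf{off}}\le8q^{\mu^{\mathsf{off}}}$, then $\mathsf{Imitate}$ terminates, and*

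$$\sum_{h,s}\max_a\frac{\widehat d^{\mathsf{off}}(h,s,a)}{q^{\mathsf{im}}(h,s,a)}\le217HS. \tag{12}$$

To absorb the additive errors, we raise the counts to a common floor:

$$n_0=H^2D^3L,\qquad\bar n(x)=n(x)\vee n_0.$$

**Lemma 4.** *We have*

$$\bar n\gtrsim K^{\mathsf{off}}d^{\mathsf{off}}+K^{\mathsf{on}}(q^{\mathsf{im}}+q^{\mathsf{ex}})\quad\text{on }\mathcal X, \tag{13}$$

$$\langle d^\pi,1/\bar n\rangle\lesssim D/K^{\mathsf{on}}\quad\text{for all }\pi\in\Pi. \tag{14}$$

*Proof.* In either part of the data, the expected number of visits to $x=(h,s,a)$ is

$$\lambda(x)=\tfrac14K^{\mathsf{off}}d^{\mathsf{off}}(x)+\tfrac16K^{\mathsf{on}}\big(d^{\mathsf{im}}(x)+d^{\mathsf{ex}}(x)\big).$$

By (8) with $\theta=1/4$, a count with mean at least $32\ell$ lies between $1/2$ and $3/2$ times its mean.

Suppose that $\lambda(x)\ge800\ell$, and put $\Lambda=\sum_{a'}\lambda(h,s,a')$. The auxiliary count of $(h,s)$ is at least $\Lambda/2\ge400\ell$, so the retention quota is at least $\lfloor\Lambda/4\rfloor$. The main count is at most $3\Lambda/2$, so at least one eighth of the main transitions out of $(h,s)$ are retained. Hence $n(x)$ has conditional mean at least $\lambda(x)/16$, and $n(x)\ge\lambda(x)/32$.

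If instead $\lambda(x)<800\ell$, then $\lambda(x)\lesssim n_0$. Thus $\bar n\gtrsim\lambda$ everywhere. Lemma 2 gives $K^{\mathsf{on}}q^\mu\lesssim K^{\mathsf{on}}d^\mu+n_0$ for every $\mu$, and (13) follows.

Finally, apply the second inequality in (10) to $\phi=n_0/\bar n$ on each layer. Together with (13) and Lemma 1, this gives

$$\langle d^\pi,1/\bar n\rangle\le2\langle q^\pi,1/\bar n\rangle+\frac{24HD\xi}{Nn_0}\lesssim\frac D{K^{\mathsf{on}}}.\qquad\square$$

### 6.3 Step 3: bounding the suboptimality

Put $\Delta_h=V_h^\star-\widehat V_h$. For $x=(h,s,a)$, define the optimal variance, the Bellman residual and the greedy gap by

$$v(x)=\mathsf{Var}_{P_x}(V^\star_{h+1}),\qquad e(x)=r(x)+P_x\widehat V_{h+1}-\widehat Q(x),\qquad g(x)=\widehat V_h(s)-\widehat Q(x)\ge0.$$

We make no claim about the signs of $\Delta$ and $e$.

#### Step 3.1: controlling one Bellman residual

**Lemma 5.** *There is a universal constant $c$ such that, on $\mathcal X$,*

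$$-\zeta\le e\le c\sqrt{Lv/\bar n}+\zeta,\qquad\text{where}\quad\zeta(x)=\frac{P_x|\Delta_{h+1}|}{4H}+\frac{cHn_0}{\bar n(x)}. \tag{15}$$

*Proof.* If $n(x)<n_0$, the claim follows from $|e|\le H$. Otherwise $\bar n(x)=n(x)$. Drop the indices $x$ and $h+1$, and for $\theta\in(0,1]$ put

$$\kappa=L/n,\qquad R=\theta P|\Delta|+HS\kappa/\theta.$$

Applying (7) to $V^\star$ and (9) to $\Delta$ bounds the noise:

$$|(P-\widehat P)\widehat V|\le\sqrt{2\kappa v}+3R.$$

For the penalty, apply (9) with parameter $1/2$ to $(\widehat V-t)^2$ and minimize over $t\in[0,H]$. This gives

$$\tfrac12\mathsf{Var}_P(\widehat V)-4SH^2\kappa\le\mathsf{Var}_{\widehat P}(\widehat V)\le\tfrac32\mathsf{Var}_P(\widehat V)+4SH^2\kappa.$$

By the triangle inequality for standard deviations and AM–GM,

$$\Big|\sqrt{\kappa\mathsf{Var}_P(\widehat V)}-\sqrt{\kappa v}\Big|\le\sqrt{\kappa HP|\Delta|}\le R/2.$$

Since also $\sqrt{4SH^2\kappa^2}\le2R$, we obtain

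$$\sqrt{\kappa v/2}-3R\le\sqrt{\kappa\mathsf{Var}_{\widehat P}(\widehat V)}\le\sqrt{2\kappa v}+3R.$$

In particular $b\ge\sqrt{2\kappa v}-6R$, because $c_{\mathsf b}\ge4$. Hence, for some $c'\ge1$ depending only on $c_{\mathsf b}$,

$$-c'R\le(P-\widehat P)\widehat V+b\le c'\big(\sqrt{\kappa v}+R\big).$$

By (3), $e$ is the minimum of the middle expression and $r+P\widehat V\ge0$, so it obeys the same bounds. Take $\theta=1/(4c'H)$ and use $HSL\le n_0$. $\square$

#### Step 3.2: a self-bounding identity

Since $(e-g)(x)=r(x)+P_x\widehat V_{h+1}-\widehat V_h(s)$, telescoping gives, for every $\pi\in\Pi$,

$$V_h^\pi(s)-\widehat V_h(s)=\mathbb E_\pi\Big[\sum_{t\ge h}(e-g)(t,s_t,a_t)\,\Big|\,s_h=s\Big]. \tag{16}$$

Let $G=V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)$. As $g$ vanishes along $\widehat\pi$, (16) shows that $G=\langle d^\star,e-g\rangle-\langle d^{\widehat\pi},e\rangle$. Equivalently,

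$$\Psi:=G+\langle d^\star,|e|+g\rangle+\langle d^{\widehat\pi},|e|\rangle=2\langle d^\star,e_+\rangle+2\langle d^{\widehat\pi},e_-\rangle. \tag{17}$$

The quantity $\Psi$ also controls the value errors along both policies. Indeed, (16) gives for every $h$

$$\mathbb E_{\pi^\star}|\Delta_h(s_h)|\le\langle d^\star,|e|+g\rangle,$$

$$\mathbb E_{\widehat\pi}|\Delta_h(s_h)|\le\mathbb E_{\widehat\pi}\big[(V_h^\star-V_h^{\widehat\pi})(s_h)\big]+\langle d^{\widehat\pi},|e|\rangle\le G+\langle d^{\widehat\pi},|e|\rangle.$$

The last inequality holds because switching from $\widehat\pi$ to $\pi^\star$ at step $h$ cannot gain more than $G$. Adding these bounds and summing over $h$ yields

$$\langle d^\star+d^{\widehat\pi},\zeta\rangle\le\Psi/4+cHn_0\langle d^\star+d^{\widehat\pi},1/\bar n\rangle.$$

On the other hand, (15) and (17) give

$$\Psi\le2c\big\langle d^\star,\sqrt{Lv/\bar n}\big\rangle+2\langle d^\star+d^{\widehat\pi},\zeta\rangle.$$

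Combine the two displays, move $\Psi/2$ to the left, and apply (14) to both policies. The result is

$$G\le\Psi\lesssim\big\langle d^\star,\sqrt{Lv/\bar n}\big\rangle+\frac{HDn_0}{K^{\mathsf{on}}}. \tag{18}$$

Since $HDn_0=H^7S^4A^4L$, the last term is the remainder in (4).

#### Step 3.3: completing the proof

Under $\pi^\star$, the variables $r(h,s_h,a_h)+V_{h+1}^\star(s_{h+1})-V_h^\star(s_h)$ are martingale differences with conditional variances $v(h,s_h,a_h)$. Their sum lies in $[-H,H]$, so $\langle d^\star,v\rangle\le H^2$. Also $v\le H^2$ pointwise. For $\mathcal Y\subseteq\mathcal X$, put $F(\mathcal Y)=\sum_{x\in\mathcal Y}d^\star(x)\sqrt{v(x)/\bar n(x)}$. By Cauchy–Schwarz,

$$F(\mathcal Y)^2\le H^2\min\{d^\star(\mathcal Y),1\}\sum_{x\in\mathcal Y}\frac{d^\star(x)}{\bar n(x)}. \tag{19}$$

Fix $\sigma$ with $C=C^\star(\sigma)<\infty$ and a set $\mathcal G$ as in (1). Remove from $\mathcal G$ the triples with $d^\star=0$, so that it contains at most one action for each $(h,s)$. Split it into $\mathcal G_1$, where $\widehat d^{\mathsf{off}}\ge\tau$, and $\mathcal G_0$, where $\widehat d^{\mathsf{off}}=0$. We apply (19) to four sets.

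- *Uncovered triples.* By (1) and (14), $F(\mathcal G^{\mathrm c})^2\lesssim H^3SA\min\{H\sigma,1\}/K^{\mathsf{on}}$.
- *Covered triples, using offline data.* By (13), $d^\star/\bar n\lesssim C/K^{\mathsf{off}}$ on $\mathcal G$. Hence $F(\mathcal G)^2\lesssim H^3SC/K^{\mathsf{off}}$.
- *Frequent covered triples, using imitation.* By (11), $d^\star\le3C\widehat d^{\mathsf{off}}$ on $\mathcal G_1$. Hence (12) and (13) give $F(\mathcal G_1)^2\lesssim H^3SC/K^{\mathsf{on}}$.
- *Rare covered triples, using exploration.* The hypotheses of the theorem give $\tau\lesssim1/D$. By (11), $d^\star(\mathcal G_0)\le3CHS\tau\lesssim C/A$. Hence (14) gives $F(\mathcal G_0)^2\lesssim H^3SC/K^{\mathsf{on}}$.

The last three bounds show that

$$F(\mathcal G)^2\lesssim\frac{H^3SC}{K^{\mathsf{off}}\vee K^{\mathsf{on}}}\le\frac{2H^3SC}K.$$

Substituting the bounds on $F(\mathcal G)$ and $F(\mathcal G^{\mathrm c})$ into (18) proves (4).

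Finally, (6) makes the remainder in (4) at most $\sqrt{\sigma/K^{\mathsf{on}}}\vee\sqrt{1/K}$. Summing (1) gives $H=d^\star(\mathcal X)\le HC+H\sigma$, so $1/K\le C/K+\sigma/K^{\mathsf{on}}$. The remainder is therefore at most the sum of the first two terms of (4). Under (5), each of these is at most $\varepsilon/\sqrt{c_1}$. Taking $c_1$ large enough completes the proof. $\blacksquare$

## 7 Discussion

The proof uses the exploration data for two purposes. They fill the gaps in the offline dataset, and they bound the cost of any failure of pessimism along the returned policy. The second use is what makes a separate theory of offline RL unnecessary.

Two questions remain. First, the polynomial in the remainder is driven by the threshold $\xi$, and a more economical first stage may reduce it. Second, Proposition 1 uses a small positive $\sigma$. Neither our proof nor the original one decides whether the remainder can be dropped when $\sigma=0$ and $K^{\mathsf{on}}\ll\sqrt{K^{\mathsf{off}}}$.

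## A Proofs for the two subroutines

### A.1 Proof of Lemma 1

It suffices to show that the stopping test succeeds before the iteration cap. Consider an update, so that $y=\gamma/m>2$. The stepsize satisfies

$$1-\alpha+\alpha\gamma=y,\qquad\frac1{1-\alpha}=1+\frac{1-1/y}{m-1}.$$

The update multiplies $\prod_{x\in\mathcal Y}q^\mu(x)$ by

$$\prod_{x\in\mathcal Y}\Big(1-\alpha+\alpha\frac{q^\pi(x)}{q^\mu(x)}\Big)\ge(1-\alpha)^{m-1}(1-\alpha+\alpha\gamma)\ge y\exp(1/y-1)>\exp(1/6).$$

The first inequality keeps only the terms of degree at most one in the ratios. Since $\nu\le q^\mu\le1+\nu$, there are at most $6m\log(1+1/\nu)\le6m\log(KH)$ updates. $\square$

### A.2 Proof of Lemma 3

**Termination.** The hypothesis gives $J_t(\mu^{\mathsf{off}})\le8HS$. If $J_t(\mu)>108HS$, convexity shows that the derivative in the direction $\mu^{\mathsf{off}}-\mu$ is at most $-100HS$. The same then holds for the best direction $\pi-\mu$. Along that segment, the second derivative is at most $2\nu^{-3}\widehat d^{\mathsf{off}}(\mathcal X)\le2H\nu^{-3}$. Each update therefore lowers $J_t$ by at least

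$$100HS\alpha-H\alpha^2\nu^{-3}=99HS\alpha.$$

As $0\le J_t\le H/\nu$, every round terminates.

**The bound (12).** Put $u^t=\widehat d^{\mathsf{off}}/q^{\mu^t}$, so that $0\le\eta u^t\le\eta/\nu\le1$. Fix $(h,s)$ and suppress it from the notation. Since $\exp(z)\le1+2z$ on $[0,1]$,

$$\exp\Big(\eta\max_a\sum_tu^t(a)\Big)\le A\prod_t\sum_ap^t(a)\exp\big(\eta u^t(a)\big)\le A\exp\Big(2\eta\sum_{t,a}p^t(a)u^t(a)\Big).$$

Take logarithms, divide by $\eta T$ and sum over $(h,s)$. Using $\log A\le\eta T$, we get

$$\sum_{h,s}\max_a\frac1T\sum_tu^t(h,s,a)\le HS+\frac2T\sum_tJ_t(\mu^t)\le217HS.$$

Jensen's inequality gives $\widehat d^{\mathsf{off}}/q^{\mathsf{im}}\le T^{-1}\sum_tu^t$, which proves (12). $\square$

## B Proof of Proposition 1

We hide a standard combination lock below the threshold of Stage 1. Fix a large integer $k$, let $A\to\infty$ through multiples of $30$, and set

$$H=5,\quad S=3,\quad K^{\mathsf{on}}=A^k,\quad K^{\mathsf{off}}=A^{2k},\quad\sigma=A^{2-k},\quad\varepsilon=\sigma/2.$$

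**The instance.** The states are $\mathsf{safe}$, $\mathsf{lock}$ and $\mathsf{fail}$, of which the first and last are absorbing. An episode starts in $\mathsf{lock}$ with probability $\sigma$, and otherwise in $\mathsf{safe}$. Choose a word $\omega\in\{2,\dots,A\}^4$. In $\mathsf{lock}$ at step $h\le4$, action $\omega_h$ stays in $\mathsf{lock}$ and every other action leads to $\mathsf{fail}$. The reward is $1$ at the triples $(h,\mathsf{safe},1)$ and $(5,\mathsf{lock},a)$, and is zero elsewhere. The offline policy always plays action $1$.

**The hypotheses.** Taking $\mathcal G=\{(h,\mathsf{safe},1):h\in[5]\}$ shows that $C^\star(\sigma)\le1$. Moreover,

$$L=O(k\log A),\qquad K\varepsilon^2\ge A^4/4,\qquad K^{\mathsf{on}}\varepsilon^2/(A\sigma)=A/4.$$

Hence (5) holds for large $A$, even with $L^2$ in place of $L$. The burn-in condition of the proposition holds for large $A$ once $k(1-\beta)$ exceeds the degree of the polynomial.

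**The failure.** The expected number of online episodes starting in $\mathsf{lock}$ is $A^2$. By Markov's inequality, with probability at least $1-1/A$ there are at most $A^3\le\xi$ of them. Fix the initial states of all episodes so that this event occurs, and fix the internal randomness of the algorithm.

Every row of $\widetilde P$ at $\mathsf{lock}$ or $\mathsf{fail}$ is then zero. Neither the offline data nor the dynamics at $\mathsf{safe}$ depend on $\omega$. By induction over the batches, the policy played in each online episode is the same for every $\omega$. Thus a fixed list of at most $A^3$ words is tried on the lock.

If $\omega$ is not on this list, no trajectory is in $\mathsf{lock}$ at step $5$. By (3), $\widehat Q(h,\mathsf{lock},\cdot)=0$ for all $h\le4$. Tie-breaking then selects one further word for $\widehat\pi$, the same for every such $\omega$. Unless this word equals $\omega$, the policy $\widehat\pi$ loses at least $\sigma>\varepsilon$.

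Averaged over a uniformly chosen $\omega$, the probability of returning an $\varepsilon$-optimal policy is therefore at most

$$\frac1A+\frac{A^3+1}{(A-1)^4}.$$

This is less than $0.01$ for large $A$, so some $\omega$ gives the required instance. $\square$
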